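\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vect}{vec}
\newcommand{\PME}{\mathrm{PME}}
\newcommand{\RE}{\mathsf{RE}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qi}{\mathbb{Q}(\mathrm{i})}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\CE}{C^{(1)}_{0,E}}
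\newcommand{\QE}{Q^{(1)}_{0,E}}
\newcommand{\CP}{C^{(1)}_{0,\PME}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\rR}{\mathsf{R}}

\title{On the inapproximability of one-shot\\ entanglement-assisted zero-error capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Linear algebra decides whether one use of a quantum channel, assisted by finite-dimensional entanglement, can carry one bit without error. We show that every higher threshold is undecidable, even with a large gap. For every computable $f(n)=o(n)$ with $f\geq 2$, it is $\RE$-complete to decide whether a channel with $n$ input qubits carries exactly one bit in this way or at least $f(n)$ bits. So the one-shot entanglement-assisted zero-error capacity, which is trivial to estimate within a factor $2n$, cannot be estimated within any computable factor $o(n)$. For classical channels we prove the same with an absolute constant in place of one bit. Earlier undecidability results for this capacity separate $t$ messages from $t-1$.
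\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Zero-error information theory, which began with Shannon \cite{Sha56}, asks how many messages a noisy channel can carry when the receiver must never be wrong. Cubitt, Leung, Matthews and Winter \cite{CLMW10} found that shared entanglement can increase this number, even for a classical channel. Duan, Severini and Winter \cite{DSW13} developed the theory for quantum channels. We write $M(\Phi)$ for the largest number of messages that one use of a channel $\Phi$ carries without error, given an arbitrary finite-dimensional shared state. The \emph{one-shot entanglement-assisted zero-error capacity} is $\CE(\Phi)=\log M(\Phi)$.

The definition puts no bound on the dimension of the shared state, so it does not supply an algorithm. Bhattacharyya, Mehta and Zhao \cite[Theorem 1.2]{BMZ26} proved that a restricted version, $\CP$, is uncomputable. In that version the state is maximally entangled and the sender's measurements are projective. Douglas and Mghirbi \cite[Section 16.7]{DM26} removed the restriction by using a game-to-channel reduction of Man\v{c}inska \cite{Man26}: given a classical channel $\Phi$ and an integer $t$, it is $\RE$-complete to decide whether $M(\Phi)\geq t$.

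In both results $t$ counts the questions of a nonlocal game, and the proof separates $M(\Phi)\geq t$ from $M(\Phi)\leq t-1$. The gap in capacity is a fraction of a bit. This leaves the following question.

\begin{question}\label{q:approx}
Can an algorithm estimate $\CE(\Phi)$, even crudely?
\end{question}

There is one obvious estimate. If $\Phi$ has $n$ input qubits, then either $\CE(\Phi)=0$ or $1\leq\CE(\Phi)\leq 2n$, and a rank computation tells which. In particular the threshold of two messages is decidable, which suggests a second question.

\begin{question}\label{q:threshold}
For which fixed integers $t$ is it decidable whether $M(\Phi)\geq t$?
\end{question}

\subsection{Main results}

We show that the obvious estimate is essentially the best possible. Throughout, the channel is used once, the shared state is finite-dimensional, and quantum channels are given by Kraus operators with entries in $\Qi$.

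\subsubsection{Quantum channels}

\begin{theorem}[Informal version of Corollary~\ref{cor:quantum}]\label{thm:intro-q}
Let $f:\N\to\N$ be computable, with $f\geq 2$ and $f(n)=o(n)$. Given a quantum channel $\Phi$ with $n$ input qubits, it is $\RE$-complete to distinguish
\[
\CE(\Phi)\geq f(n)\qquad\text{from}\qquad \CE(\Phi)=1 .
\]
\end{theorem}

The value $1$ cannot be lowered, because the only smaller value is $0$, and that case is decidable. The theorem answers Question~\ref{q:threshold}: the threshold $t$ is decidable exactly when $t\leq 2$. It also answers Question~\ref{q:approx} for multiplicative error: the factor $2n$ is achievable and no computable factor $o(n)$ is. For quantum messages the theorem shows that it is undecidable whether one assisted use of a channel transmits $f(n)$ qubits perfectly or cannot transmit a single qubit perfectly.

\subsubsection{Classical channels}

For classical channels the threshold of three messages is decidable (Remark~\ref{rem:three}), so Theorem~\ref{thm:intro-q} cannot hold as stated. It does hold with a larger constant.

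\begin{theorem}[Informal version of Corollary~\ref{cor:classical}]\label{thm:intro-c}
There is an absolute constant $c$ with the following property. Let $f:\N\to\N$ be computable, with $f>c$ and $f(n)=o(n)$. Given a classical channel $\Phi$ with $n$ input bits, it is $\RE$-complete to distinguish
\[
\CP(\Phi)\geq f(n)\qquad\text{from}\qquad \CE(\Phi)\leq c .
\]
\end{theorem}

Since $\CP\leq\CE$, this strengthens the undecidability theorems of both \cite{BMZ26} and \cite{DM26}. Neither capacity can be estimated within a computable factor $o(n)$, even for classical channels.

\subsection{Technical contributions and proof ideas}

The earlier reductions assign one message to each question of a game. A code that attains the maximum number of messages must then play the game perfectly, but a code with fewer messages can avoid some questions. We have to extract a strategy from a code that uses almost none of the messages on offer.

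\subsubsection{From games to three messages}

\paragraph{A cubic trace.} A quantum channel determines a subspace $N$ of matrices. A code with three messages gives operators $Z_1,Z_2,Z_3$ in a matrix amplification of $N$, one for each pair of messages, such that
\begin{equation}\label{eq:intro-holder}
\Tr(Z_1Z_2Z_3)=\norm{Z_1}_3\norm{Z_2}_3\norm{Z_3}_3>0 .
\end{equation}
Thus a code attains equality in H\"older's inequality, whatever the shared state. We build $N$ from a Turing machine so that equality is impossible when the machine does not halt. Taking the trace of a cube to detect triples goes back at least to Rosenfeld's work on almost orthogonal lines \cite{Ros91}.

\paragraph{Three roles.} We encode a whole game, with any number of questions, in three ways of using one input register. In all three the sender transmits her halves of two maximally entangled question registers. As \emph{referee} she leaves both untouched. As \emph{Alice} she answers the first question and leaves the second untouched, and as \emph{Bob} she does the reverse. Leaving a register untouched is a linear condition, so $N$ can impose it directly. Letting players draw their own questions from shared entanglement is the idea of introspection, due to Natarajan and Wright \cite{NW19}. Here no self-test is needed to enforce it.

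\paragraph{A Schatten-norm estimate.} The main estimate, Proposition~\ref{prop:roles}, says that these roles improve H\"older's inequality by a factor $4\omega^{1/12}$, where $\omega$ bounds the entangled value of the game. Entangled values naturally control Schatten $2$-norms, while \eqref{eq:intro-holder} involves $3$-norms, and for a general shared state these are not comparable. We pass from one to the other by interpolation, after first converting the game into one whose tests are equalities. Relaxations of the entangled value that are normalised on average, like the one in Lemma~\ref{lem:two}, were used by Dinur, Steurer and Vidick \cite{DSV15}.

\paragraph{Many messages.} The channel input consists of a $k$-bit index and $O(k)$ copies of the register above. Hash functions of the index assign a role in each copy. If the machine halts, all $2^k$ indices can be sent. Otherwise, for any three-message code, some hash function leaves at least half of the trace in \eqref{eq:intro-holder} on triples of distinct hash values. Each such triple plays the three roles in some copy, so its contribution is too small.

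\subsubsection{Classical channels via games with few questions}

For classical channels we start from the games of Natarajan and Zhang \cite{NZ23}, which have a bounded number of questions. Hash functions of the index now choose the questions in $O(k)$ copies of the game. The collision estimate of the leftover hash lemma \cite{ILL89} shows that a code with a large constant number of messages makes the question in some copy nearly uniform and nearly independent of the receiver's system. That copy yields a good strategy.

The graph we use is a derandomised product, in the spirit of \cite{AFWZ95}, of the game graphs of \cite{MRV16,Man26}. Our passage from a code to a strategy is an approximate form of the exact correspondence in \cite[Theorem 6]{Man26}.

\subsection{Parallel developments in undecidability}

Bhattacharyya, Mehta and Zhao also proved that the ordinary quantum capacity of a channel given by a circuit is $\mathsf{QMA}$-hard to estimate \cite[Theorem 1.1]{BMZ26}. Xiao \cite{Xia26} has since shown that this capacity is uncomputable, even to within one qubit. There the unbounded parameter is the number of channel uses. In our setting it is the dimension of the shared state, and we prove nothing about the ordinary quantum capacity.

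Without entanglement, the one-shot zero-error problem for classical channels is the independent set problem. Its $\mathsf{NP}$-completeness was followed much later by nearly optimal hardness of approximation \cite{Has99}. Our results are a step of the same kind for the assisted problem, with undecidability in place of $\mathsf{NP}$-hardness.

\subsection{Discussion and outlook}

\paragraph{Many channel uses.} We do not settle whether the regularised capacity $\lim_r\frac1r\CE(\Phi^{\otimes r})$ is computable, a question also left open in \cite{DM26}. Our lower bounds pass to the limit, but our upper bounds concern a single use. See \cite{Li26} for recent upper bounds on the regularised capacity.

\paragraph{Constants.} The constant $c$ in Theorem~\ref{thm:intro-c} depends on the number of questions in \cite{NZ23}. We do not know its least possible value, which is at least $\log 3$. In both reductions the input size is linear in the number of bits sent, with a slope that depends on the Turing machine. We do not know whether $f(n)$ can be taken to be $\delta n$ for an absolute $\delta>0$. Our reductions are computable, and we make no claim about their running time.

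\subsection{Outline}

Section~\ref{sec:prelims} collects the facts about codes, games and hash functions that we need. Section~\ref{sec:quantum} proves Theorem~\ref{thm:intro-q}, and Section~\ref{sec:classical} proves Theorem~\ref{thm:intro-c}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.} Hilbert spaces are finite-dimensional, logarithms have base $2$, and $[m]=\{1,\dots,m\}$. We write $B(\mc H)$ for the operators on $\mc H$ and $\norm{\cdot}_p$ for the Schatten $p$-norm. A PVM is a projective measurement and a POVM is a general one. For a matrix $D$ put $\vect(D)=\sum_{i,j}D_{ij}\ket i\ket j$, so that
\begin{equation}\label{eq:vec}
\langle \vect(D),(E\otimes F^{T})\vect(D)\rangle=\Tr(EDFD^\dagger).
\end{equation}
Expectations over finite sets are uniform. For a finite family $\alpha=(\alpha_x)$ of matrices of one shape, possibly rectangular, put $\norm{\alpha}_p=(\E_x\norm{\alpha_x}_p^p)^{1/p}$ and $\norm{\alpha}_\infty=\max_x\norm{\alpha_x}_\infty$. These are noncommutative $L_p$-norms. They satisfy H\"older's inequality and the following form of the Riesz--Thorin theorem.

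\begin{theorem}[{\cite[Theorem 4.4.1]{BL76}, \cite[Section 2]{PX03}}]\label{thm:interp}
Let $\Lambda$ be a linear or bilinear map whose arguments and values are such families. Suppose that $\Lambda$ has norm at most $K_0$ for one choice of exponents $p_0\in[1,\infty]$, one exponent for each argument and one for the value, and norm at most $K_1$ for another choice $p_1$. Then for $0<\theta<1$ it has norm at most $K_0^{1-\theta}K_1^{\theta}$ for the exponents given by $1/p=(1-\theta)/p_0+\theta/p_1$.
\end{theorem}

\subsection{Zero-error capacities}

Let $\Phi$ be a channel with input space $\mc H$ and Kraus operators $K_j$. Its \textbf{input size} is $n(\Phi)=\lceil\log\dim\mc H\rceil$. Put
\[
S_\Phi=\spn\{K_l^\dagger K_j\}_{j,l},\qquad N_\Phi=\{Z\in B(\mc H):\Tr(sZ)=0\text{ for all }s\in S_\Phi\}.
\]
The space $N_\Phi$ is closed under adjoints and consists of traceless matrices.

\begin{definition}
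An \textbf{$M$-message code} for $\Phi$ consists of a shared pure state $\psi$ and channels $\mc E_1,\dots,\mc E_M$ from the sender's share to $B(\mc H)$, such that the states $(\Phi\circ\mc E_m\otimes\mathrm{id})(\psi)$ have pairwise orthogonal supports. The largest such $M$ is $M(\Phi)$, and $\CE(\Phi)=\log M(\Phi)$. For a channel with classical input, $\CP(\Phi)$ is defined in the same way, with $\psi$ maximally entangled and each $\mc E_m$ a PVM whose outcome is the channel input \cite{BMZ26}.
\end{definition}

We write $\QE(\Phi)=\log d$ for the largest $d$ such that one use of $\Phi$ and a shared state simulate the identity channel on $\C^d$ exactly. Teleportation and superdense coding give
\begin{equation}\label{eq:QC}
\QE(\Phi)=\log\big\lfloor\sqrt{M(\Phi)}\big\rfloor .
\end{equation}
The next three lemmas are known \cite{DSW13,Dua09}. We give them in the form that we use.

\begin{lemma}\label{lem:code}
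The channel $\Phi$ has an $M$-message code if and only if there are Hilbert spaces $\mc R,\mc F$, a nonzero $\rho\in B(\mc R)$ and operators $u_1,\dots,u_M:\mc R\to\mc H\otimes\mc F$ with
\[
u_m^\dagger u_m=\rho\quad\text{for all }m,\qquad u_mu_{m'}^\dagger\in N_\Phi\otimes B(\mc F)\quad\text{for }m\neq m'.
\]
If the $u_m$ are isometries, the shared state can be taken to be maximally entangled.
\end{lemma}

\begin{proof}
On its Schmidt supports, the shared state is $\vect(\rho^{1/2})$ for a positive definite $\rho$. Let $V_m:\mc R\to\mc H\otimes\mc F$ be Stinespring isometries of the encoders, and put $u_m=V_m\rho^{1/2}$. Every family with $u_m^\dagger u_m=\rho\neq0$ arises in this way, after rescaling and restricting to the support of $\rho$. The support of the receiver's state for message $m$ is spanned by the vectors $\vect((K_j\otimes\bra e)u_m)$, where $e$ runs over a basis of $\mc F$. The inner products of these vectors for messages $m'$ and $m$ are
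\[
\Tr\big[(K_l^\dagger K_j\otimes\kb{e'}{e})\,u_mu_{m'}^\dagger\big].
\]
They all vanish exactly when $u_mu_{m'}^\dagger\in N_\Phi\otimes B(\mc F)$.
\end{proof}

\begin{lemma}\label{lem:trivial}
If $N_\Phi=0$ then $\CE(\Phi)=0$. Otherwise $1\leq\CE(\Phi)\leq 2n(\Phi)$.
\end{lemma}

\begin{proof}
For a two-message code, $u_1u_2^\dagger=V_1\rho V_2^\dagger\neq0$, so $N_\Phi\neq0$. Conversely, the singular value decomposition $Z=V_1\rho V_2^\dagger$ of a nonzero $Z\in N_\Phi$ gives a two-message code with $\mc F=\C$. The upper bound is the optimality of superdense coding, $M(\Phi)\leq(\dim\mc H)^2$.
\end{proof}

\begin{lemma}\label{lem:realise}
Let $N\subseteq B(\mc H)$ be a space of traceless matrices that is closed under adjoints, given by a spanning set over $\Qi$. One can compute a channel $\Phi$ with input space $\mc H$, Kraus operators over $\Qi$, and $N_\Phi=N$.
\end{lemma}

\begin{proof}
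Let $S=\{s:\Tr(sZ)=0\text{ for all }Z\in N\}$. It contains $I$ and is closed under adjoints. Compute Hermitian matrices $H_1,\dots,H_L$ over $\Qi$ that span $S$ and have operator norm at most $1$. The positive matrices $E_{l,\pm}=(I\pm H_l)/(2L)$ span $S$ and sum to $I$. By the $LDL^\dagger$ decomposition and the four-square theorem, we can write $E_{l,\pm}=K_{l,\pm}^\dagger K_{l,\pm}$ with rectangular matrices $K_{l,\pm}$ over $\Qi$. Let these matrices map into mutually orthogonal summands of the output space. They are then the Kraus operators of a channel with $S_\Phi=S$.
\end{proof}

\subsection{Complexity theory and nonlocal games}

A promise problem is in $\RE$ if some Turing machine halts on every yes instance and on none of the no instances. It is \textbf{$\RE$-hard} if a computable map sends machines that halt on empty input to yes instances and all other machines to no instances. It is \textbf{$\RE$-complete} if both hold.

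For fixed dimensions of $\mc R$ and $\mc F$, the conditions of Lemma~\ref{lem:code} form a sentence in the first-order theory of the reals, which is decidable. Searching over all dimensions shows that the problem ``$M(\Phi)\geq t$'' is in $\RE$. The same argument applies to $\CP$. So all promise problems in this paper are in $\RE$, and only their hardness needs proof.

A \textbf{game} $\mc G$ consists of disjoint finite question sets $X,Y$, a distribution on $X\times Y$, a finite answer set $\Sigma$, and a set of \textbf{losing} tuples $(x,y,a,b)$. The other tuples are \textbf{winning}. By convention, question pairs of probability zero have no losing tuples. The entangled value $\omega^*(\mc G)$ is the supremum of the winning probability over finite-dimensional shared states and local POVMs. A \textbf{perfect tracial strategy} is a family of PVMs $(P^w_a)_{a\in\Sigma}$, $w\in X\cup Y$, on some $\C^d$ with $d\geq1$, such that
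\[
P^x_aP^y_b=0\qquad\text{for every losing tuple }(x,y,a,b).
\]
A perfect synchronous strategy has this form. We use the following three results.

\begin{theorem}[$\mathsf{MIP}^*=\RE$ \cite{JNV21}]\label{thm:mip}
From a Turing machine $T$ one can compute a game $\mc G$ that has a perfect tracial strategy if $T$ halts, and satisfies $\omega^*(\mc G)\leq\frac12$ otherwise.
\end{theorem}

\begin{theorem}[Natarajan and Zhang \cite{NZ23}; see also the formulation in \cite{MS24}]\label{thm:nz}
There is an absolute constant $q$ such that Theorem~\ref{thm:mip} holds with $|X|=|Y|=q$ for every $T$.
\end{theorem}

\begin{theorem}[Jain, Pereszl\'enyi and Yao \cite{JPY14}]\label{thm:rep}
There is an absolute constant $c_0>0$ with the following property. Suppose that the questions of $\mc G$ have a product distribution, $|\Sigma|\geq2$ and $\omega^*(\mc G)\leq1-\varepsilon$. Then its $r$-fold parallel repetition has entangled value at most $(1-\varepsilon^3)^{c_0r/\log|\Sigma|}$.
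\end{theorem}

Theorem~\ref{thm:nz} is used only in Section~\ref{sec:classical}.

\subsection{Hash functions}

\begin{lemma}\label{lem:hash}
Given positive integers $k,J,e$, put $\ell=e^2k$. One can compute maps $h_1,\dots,h_\ell:[2^k]\to[J]$ such that $\Pr_{s\in[\ell]}[h_s(i)=h_s(j)]\leq 1/J+1/e$ for all $i\neq j$.
\end{lemma}

\begin{proof}
Choose the maps independently and uniformly. By Hoeffding's inequality, a given pair violates the bound with probability at most $\exp(-2\ell/e^2)=\exp(-2k)$. There are fewer than $4^k$ pairs, so a suitable family exists. Exhaustive search finds one.
\end{proof}

\section{Distinguishing one bit from many is $\RE$-complete}\label{sec:quantum}

In this section we prove Theorem~\ref{thm:intro-q}. We start by putting the games of Theorem~\ref{thm:mip} into a special form.

\begin{definition}[Agreement game]
An \textbf{agreement game} is a game with the uniform distribution on $X\times Y$ in which, for each $(x,y)$, there are functions $f_{xy},g_{xy}$ on $\Sigma$ such that $(x,y,a,b)$ is winning exactly when $f_{xy}(a)=g_{xy}(b)$.
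\end{definition}

The next lemma combines parallel repetition with the standard translation of a game into a Boolean constraint system (see, e.g., \cite{MS24}).

\begin{lemma}\label{lem:agreement}
From a Turing machine $T$ and a rational $\omega>0$ one can compute an agreement game that has a perfect tracial strategy if $T$ halts, and has entangled value at most $\omega$ otherwise.
\end{lemma}

\begin{proof}
Let $\mc G$ be the game of Theorem~\ref{thm:mip}. Introduce a Boolean variable $(w,a)$ for every $w\in X\cup Y$ and $a\in\Sigma$. For each $w$, take the constraint $C_w$ that exactly one of the variables $(w,a)$ is true. For each losing tuple $(x,y,a,b)$, take the constraint that $(x,a)$ and $(y,b)$ are not both true. Let $L$ be the number of constraints.

In the game $\mc G'$ the players receive independent uniform constraints. Each returns a satisfying assignment to the variables of the constraint received, and they win if the assignments agree on all shared variables. We use one answer set of size at least $2$, with a fixed surjection onto the satisfying assignments of each constraint. Then $\mc G'$ is an agreement game.

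Suppose that $(P^w_a)$ is a perfect tracial strategy for $\mc G$. Both players use $(P^w_a)_a$ for $C_w$, and use $\{P^x_a,\,P^y_b,\,I-P^x_a-P^y_b\}$ for the constraint of a losing tuple. If two assignments disagree on $(w,a)$, then one of their projections lies under $P^w_a$ and the other under $I-P^w_a$. So this is a perfect tracial strategy for $\mc G'$.

Now suppose that $T$ does not halt. Take a strategy for $\mc G'$ with state $\psi$ that loses with probability at most $\delta$ on every pair of questions. By Naimark's theorem we may assume that it is projective. Let $E^C_v$ and $F^C_v$ be Alice's and Bob's projections, on the joint space, for the event that the answer to $C$ makes $v$ true. If $v$ occurs in both $C$ and $C'$, then $\norm{(E^C_v-F^{C'}_v)\psi}^2$ is the probability of disagreement on $v$, so it is at most $\delta$.

Let $C$ be the constraint of a losing tuple, with variables $v=(x,a)$ and $v'=(y,b)$. Comparing through $F^C_v$ gives $\norm{(E^{C_x}_v-E^C_v)\psi}\leq2\sqrt\delta$. Since Alice's and Bob's operators commute and $E^C_vE^C_{v'}=0$,
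\[
\norm{E^{C_x}_vF^{C_y}_{v'}\psi}\leq2\sqrt\delta+\norm{E^C_vF^{C_y}_{v'}\psi}\leq3\sqrt\delta+\norm{E^C_vE^C_{v'}\psi}=3\sqrt\delta .
\]
So the measurements for the constraints $C_x$ and $C_y$ lose $\mc G$ with probability at most $9|\Sigma|^2\delta$. This forces $\delta\geq1/(18|\Sigma|^2)$, and hence
\[
\omega^*(\mc G')\leq1-\frac1{18|\Sigma|^2L^2}.
\]
By Theorem~\ref{thm:rep}, a computable number of parallel repetitions brings the value down to $\omega$. Repetition preserves agreement games, and tensor products of PVMs preserve perfect tracial strategies.
\end{proof}

Until Theorem~\ref{thm:quantum}, fix an agreement game $\mc G$ and a number $\omega>0$ with $\omega^*(\mc G)\leq\omega$. Let $\mc K$ be any Hilbert space. For an operator $Z=\sum_{a,b}\kb ab\otimes Z_{ab}$ on $\C^\Sigma\otimes\mc K$, let $W_{xy}(Z)$ be obtained by deleting the blocks for which $(x,y,a,b)$ is losing. For families $\alpha=(\alpha_x)_{x\in X}$ and $\beta=(\beta_y)_{y\in Y}$ of operators $\mc K\to\C^\Sigma\otimes\mc K$, define the family
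\[
W(\alpha,\beta)=\big(W_{xy}(\alpha_x\beta_y^\dagger)\big)_{(x,y)\in X\times Y}.
\]
We will bound $W(\alpha,\beta)$ in terms of $\omega$. The obstacle is that $\alpha_x^\dagger\alpha_x$ may depend on $x$, so that $\alpha$ need not come from measurements on a single state. The following lemma splits off a part that does.

\begin{lemma}\label{lem:split}
Let $\sigma\in B(\mc K)$ be positive and let $A:\mc K\to\mc K'$ be any operator. Then $A=A'+A''$ with
\[
A'^\dagger A'\leq2\sigma,\qquad \Tr(\sigma A''^\dagger A'')\leq2\norm A_4^4 .
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $\Pi_j$ be the spectral projection of $AA^\dagger$ for $(2^{j-1},2^j]$, and let $\Lambda_j$ be the spectral projection of $\sigma$ for $[2^j,\infty)$. Put
\[
A'=\sum_j\Pi_jA\Lambda_j,\qquad A''=\sum_j\Pi_jA(I-\Lambda_j).
\]
These are finite sums, and they add up to $A$. The $\Pi_j$ are mutually orthogonal and $A^\dagger\Pi_jA\leq2^jI$, so
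\[
A'^\dagger A'=\sum_j\Lambda_jA^\dagger\Pi_jA\Lambda_j\leq\sum_j2^j\Lambda_j\leq2\sigma .
\]
Since $(I-\Lambda_j)\sigma(I-\Lambda_j)\leq2^jI$, we also have
\[
\Tr(\sigma A''^\dagger A'')\leq\sum_j2^j\Tr(\Pi_jAA^\dagger)\leq2\Tr\big((AA^\dagger)^2\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
$\norm{W(\alpha,\beta)}_2\leq6\,\omega^{1/8}\norm\alpha_4\norm\beta_4$.
\end{lemma}

\begin{proof}
Write $\alpha_x=\sum_a\ket a\otimes\alpha_{xa}$ and $\beta_y=\sum_b\ket b\otimes\beta_{yb}$. For all families $\alpha,\beta$,
\begin{equation}\label{eq:W2}
\norm{W(\alpha,\beta)}_2^2=\E_{x,y}\sum_{a,b\text{ winning}}\Tr(\alpha_{xa}^\dagger\alpha_{xa}\,\beta_{yb}^\dagger\beta_{yb})\leq\E_{x,y}\Tr(\alpha_x^\dagger\alpha_x\,\beta_y^\dagger\beta_y).
\end{equation}

Suppose first that $\alpha_x^\dagger\alpha_x\leq\sigma_1$ for all $x$ and $\beta_y^\dagger\beta_y\leq\sigma_2$ for all $y$. Then
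\[
\alpha_{xa}^\dagger\alpha_{xa}=\sigma_1^{1/2}E^x_a\sigma_1^{1/2},\qquad \beta_{yb}^\dagger\beta_{yb}=\sigma_2^{1/2}F^y_b\sigma_2^{1/2}
\]
for positive operators with $\sum_aE^x_a\leq I$ and $\sum_bF^y_b\leq I$. With $D=\sigma_1^{1/2}\sigma_2^{1/2}$, the terms of the middle expression in \eqref{eq:W2} are $\Tr(E^x_aDF^y_bD^\dagger)$. Completing $E^x$ and $F^y$ to POVMs can only increase them. By \eqref{eq:vec}, the expression is then the winning probability of a strategy with the unnormalised state $\vect(D)$. So in this case
\begin{equation}\label{eq:dominated}
\norm{W(\alpha,\beta)}_2^2\leq\omega\norm D_2^2=\omega\Tr(\sigma_1\sigma_2).
\end{equation}

In general, normalise $\norm\alpha_4=\norm\beta_4=1$. Put $\eta=\omega^{1/4}$ and $\sigma=\E_y\beta_y^\dagger\beta_y$, so that $\norm\sigma_2\leq\E_y\norm{\beta_y}_4^2\leq1$. Apply Lemma~\ref{lem:split} to each $\alpha_x$ with the operator $\sigma/\eta$, and to each $\beta_y$ with the operator $\sigma/\eta^2$. This gives $\alpha=\alpha'+\alpha''$ and $\beta=\beta'+\beta''$ with
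\begin{align*}
\alpha_x'^\dagger\alpha_x'&\leq2\sigma/\eta, & \E_x\Tr(\sigma\,\alpha_x''^\dagger\alpha_x'')&\leq2\eta,\\
\beta_y'^\dagger\beta_y'&\leq2\sigma/\eta^2, & \E_y\Tr(\sigma\,\beta_y''^\dagger\beta_y'')&\leq2\eta^2 .
\end{align*}
Since $x$ and $y$ are independent, \eqref{eq:W2} gives
\[
\norm{W(\alpha'',\beta)}_2^2\leq2\eta,\qquad\norm{W(\alpha',\beta'')}_2^2\leq\frac2\eta\cdot2\eta^2=4\eta .
\]
By \eqref{eq:dominated}, $\norm{W(\alpha',\beta')}_2^2\leq4\omega/\eta^3=4\eta$. These three families add up to $W(\alpha,\beta)$, so its norm is at most $(\sqrt2+4)\sqrt\eta\leq6\omega^{1/8}$.
\end{proof}

The next step uses the fact that the tests are equalities.

\begin{lemma}\label{lem:three}
$\norm{W(\alpha,\beta)}_{3/2}\leq4\,\omega^{1/12}\norm\alpha_3\norm\beta_3$.
\end{lemma}

\begin{proof}
Fix $(x,y)$, and give each possible value $z$ of $f_{xy}$ or $g_{xy}$ an independent uniform sign $\epsilon_z$. Define the unitaries
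\[
U_\epsilon=\sum_a\epsilon_{f_{xy}(a)}\kb aa\otimes I,\qquad V_\epsilon=\sum_b\epsilon_{g_{xy}(b)}\kb bb\otimes I .
\]
Then $W_{xy}(Z)=\E_\epsilon\,U_\epsilon ZV_\epsilon$, so $W_{xy}$ does not increase the trace norm. H\"older's inequality now gives
\[
\norm{W(\alpha,\beta)}_1\leq\norm\alpha_2\norm\beta_2 .
\]
The map $W$ is bilinear in the families $(\alpha_x)$ and $(\beta_y^\dagger)$. Apply Theorem~\ref{thm:interp} to this bound and Lemma~\ref{lem:two}, with $\theta=2/3$. The reciprocal exponents are $\frac13\cdot\frac12+\frac23\cdot\frac14=\frac13$ for the arguments and $\frac13\cdot1+\frac23\cdot\frac12=\frac23$ for the value. The norm is at most $(6\omega^{1/8})^{2/3}\leq4\omega^{1/12}$.
\end{proof}

We now define the register in which the sender plays Alice, Bob or the referee.

\begin{definition}[Three-role register]\label{def:roles}
Let $\mc J=\C^X\otimes\C^Y\otimes\C^\Sigma$, and fix $a_0\in\Sigma$. For $r,r'\in\{\rA,\rB,\rR\}$ define subspaces $L_{rr'}\subseteq B(\mc J)$ by
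\begin{align*}
L_{\rA\rR}&=\spn\{\kb xx\otimes I\otimes\kb a{a_0}:x\in X,\ a\in\Sigma\},\\
L_{\rB\rR}&=\spn\{I\otimes\kb yy\otimes\kb b{a_0}:y\in Y,\ b\in\Sigma\},\\
L_{\rA\rB}&=\spn\{\kb xx\otimes\kb yy\otimes\kb ab:(x,y,a,b)\text{ winning}\},
\end{align*}
together with $L_{r'r}=L_{rr'}^\dagger$ and $L_{rr}=B(\mc J)$.
\end{definition}

\begin{proposition}\label{prop:roles}
\leavevmode
\begin{enumerate}
\item If $\mc G$ has a perfect tracial strategy on $\C^d$, then there are isometries $v_\rA,v_\rB,v_\rR$ from a common space to $\mc J\otimes\C^d$ with $v_rv_{r'}^\dagger\in L_{rr'}\otimes B(\C^d)$ for all $r,r'$.
\item If $\omega^*(\mc G)\leq\omega$, then for every $\mc K$ and all $Z_1\in L_{\rA\rR}\otimes B(\mc K)$, $Z_2\in L_{\rR\rB}\otimes B(\mc K)$ and $Z_3\in L_{\rB\rA}\otimes B(\mc K)$,
\[
|\Tr(Z_1Z_2Z_3)|\leq4\,\omega^{1/12}\norm{Z_1}_3\norm{Z_2}_3\norm{Z_3}_3 .
\]
\end{enumerate}
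\end{proposition}

\begin{proof}
For the first part, define maps on $\C^X\otimes\C^Y\otimes\C^d$ by
\begin{gather*}
v_\rR=I\otimes I\otimes\ket{a_0}\otimes I,\\
v_\rA=\sum_{x,a}\kb xx\otimes I\otimes\ket a\otimes P^x_a,\qquad
v_\rB=\sum_{y,b}I\otimes\kb yy\otimes\ket b\otimes P^y_b .
\end{gather*}
They are isometries because each $P^w$ is a PVM. The conditions on $v_\rA v_\rR^\dagger$ and $v_\rB v_\rR^\dagger$ follow directly from these formulas. Moreover
\[
v_\rA v_\rB^\dagger=\sum_{x,y,a,b}\kb xx\otimes\kb yy\otimes\kb ab\otimes P^x_aP^y_b,
\]
and the losing terms vanish. The remaining conditions are adjoints of these or are vacuous.

For the second part, all three operators are block diagonal with respect to $(x,y)$. Their blocks have the forms
\[
\alpha_x(\bra{a_0}\otimes I),\qquad(\ket{a_0}\otimes I)\beta_y^\dagger,\qquad\zeta_{xy}^\dagger,
\]
where $\alpha_x$ does not depend on $y$, $\beta_y$ does not depend on $x$, and $\zeta_{xy}=W_{xy}(\zeta_{xy})$. Put $\nu=|X||Y|$. The $3$-norms of $Z_1,Z_2,Z_3$ are $\nu^{1/3}$ times those of the families $\alpha,\beta,\zeta$. Since $W_{xy}$ is an orthogonal projection for the Hilbert--Schmidt inner product,
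\[
|\Tr(Z_1Z_2Z_3)|=\nu\,\big|\E_{x,y}\Tr\big(W_{xy}(\alpha_x\beta_y^\dagger)\,\zeta_{xy}^\dagger\big)\big|\leq\nu\,\norm{W(\alpha,\beta)}_{3/2}\norm\zeta_3 .
\]
Lemma~\ref{lem:three} gives the claim.
\end{proof}

The following theorem is our reduction from the halting problem.

\begin{theorem}\label{thm:quantum}
From a Turing machine $T$ and an integer $k\geq1$ one can compute a quantum channel $\Phi_{T,k}$, with Kraus operators over $\Qi$, such that:
\begin{enumerate}
\item $k\leq n(\Phi_{T,k})\leq D_Tk$, where $D_T$ depends only on $T$;
\item if $T$ halts, then $\CE(\Phi_{T,k})\geq k$, and $k$ bits can be sent with a maximally entangled state;
\item if $T$ does not halt, then $\CE(\Phi_{T,k})=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The channel.} Put $J=2^{11}$ and $\omega=2^{-432}$. Take the agreement game of Lemma~\ref{lem:agreement} for $T$ and $\omega$, and its register $\mc J$ from Definition~\ref{def:roles}. Lemma~\ref{lem:hash} with $e=J$ gives $\ell=J^2k$ maps $h_s:[2^k]\to[J]$ under which any two distinct indices collide with probability at most $2/J$.

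Let $\Gamma$ be the set of triples $g=(s,c,c')$ with $s\in[\ell]$ and distinct $c,c'\in[J]$. Such a triple gives the index $i\in[2^k]$ the role
\[
r_g(i)=\begin{cases}\rA&\text{if }h_s(i)=c,\\ \rB&\text{if }h_s(i)=c',\\ \rR&\text{otherwise.}\end{cases}
\]
Take a copy $\mc J_g$ of $\mc J$ for each $g\in\Gamma$, and define
\[
\mc H=\C^{2^k}\otimes\bigotimes_{g\in\Gamma}\mc J_g,\qquad
N=\bigoplus_{i\neq j}\ \kb ij\otimes\bigotimes_{g\in\Gamma}L_{r_g(i)r_g(j)} .
\]
The space $N$ is closed under adjoints, consists of traceless matrices, and is spanned by matrices with entries $0$ and $1$. Let $\Phi_{T,k}$ be the channel that Lemma~\ref{lem:realise} computes from $N$. Since $|\Gamma|\leq J^4k$ and $\dim\mc J$ depends only on $T$, the first claim holds.

\emph{If $T$ halts.} Take the isometries of Proposition~\ref{prop:roles} and put $u_i=\ket i\otimes\bigotimes_gv_{r_g(i)}$. After reordering tensor factors, these are isometries from a common space to $\mc H\otimes\mc F$, where $\mc F=(\C^d)^{\otimes\Gamma}$. For $i\neq j$,
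\[
u_iu_j^\dagger=\kb ij\otimes\bigotimes_gv_{r_g(i)}v_{r_g(j)}^\dagger\in N\otimes B(\mc F).
\]
Lemma~\ref{lem:code} gives a $2^k$-message code with a maximally entangled state.

\emph{If $T$ does not halt.} The game has a winning tuple, since equal answers to equal constraints win. So every $L_{rr'}$ is nonzero, $N\neq0$, and the capacity is at least $1$ by Lemma~\ref{lem:trivial}. Suppose that there is a three-message code $u_1,u_2,u_3$ as in Lemma~\ref{lem:code}, scaled so that $\Tr\rho^3=1$. Put
\[
Z_1=u_1u_2^\dagger,\qquad Z_2=u_2u_3^\dagger,\qquad Z_3=u_3u_1^\dagger .
\]
These operators lie in $N\otimes B(\mc F)$ and have the same nonzero singular values as $\rho$. Hence
\begin{equation}\label{eq:tight}
\norm{Z_1}_3=\norm{Z_2}_3=\norm{Z_3}_3=1,\qquad\Tr(Z_1Z_2Z_3)=\Tr(u_1\rho^2u_1^\dagger)=1 .
\end{equation}

We first choose a hash function with little weight on collisions. Let $\Pi_i=\kb ii\otimes I$ on $\mc H\otimes\mc F$, and let $\Pi_{s,c}$ be the sum of the $\Pi_i$ with $h_s(i)=c$. Define the pinchings
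\[
\Delta(Z)=\sum_i\Pi_iZ\Pi_i,\qquad\Delta_s(Z)=\sum_c\Pi_{s,c}Z\Pi_{s,c}.
\]
Consider the linear map $Z\mapsto(\Delta_s(Z)-\Delta(Z))_{s\in[\ell]}$. For $p=\infty$ its norm is at most $2$. For $p=2$ its norm is at most $\sqrt{2/J}$, because
\[
\E_s\norm{\Delta_s(Z)-\Delta(Z)}_2^2=\sum_{i\neq j}\Pr_s[h_s(i)=h_s(j)]\,\norm{\Pi_iZ\Pi_j}_2^2 .
\]
By Theorem~\ref{thm:interp} with $\theta=2/3$, its norm for $p=3$ is at most $2^{1/3}(2/J)^{1/3}=1/8$. We have $\Delta(Z_m)=0$ for $m=1,2,3$, so $\E_s\norm{\Delta_s(Z_m)}_3\leq1/8$. Fix $s$ such that the numbers $\delta_m=\norm{\Delta_s(Z_m)}_3$ satisfy $\delta_1+\delta_2+\delta_3\leq3/8$.

Put $Z_m^\circ=Z_m-\Delta_s(Z_m)$. Expanding the product and using \eqref{eq:tight}, H\"older's inequality and the inequality of arithmetic and geometric means, we get
\[
|\Tr(Z_1^\circ Z_2^\circ Z_3^\circ)-1|\leq(1+\delta_1)(1+\delta_2)(1+\delta_3)-1\leq(9/8)^3-1<\tfrac12 .
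\]
Therefore
\begin{equation}\label{eq:distinct}
\tfrac12<|\Tr(Z_1^\circ Z_2^\circ Z_3^\circ)|\leq\sum_{c_1,c_2,c_3}\big|\Tr\big[(\Pi_{s,c_1}Z_1\Pi_{s,c_2})(\Pi_{s,c_2}Z_2\Pi_{s,c_3})(\Pi_{s,c_3}Z_3\Pi_{s,c_1})\big]\big|,
\end{equation}
where the sum is over pairwise distinct $c_1,c_2,c_3\in[J]$.

Fix one term and let $g=(s,c_1,c_3)$. In the copy $\mc J_g$, the indices with hash values $c_1,c_2,c_3$ have the roles $\rA,\rR,\rB$ respectively. Write $\mc H\otimes\mc F=\mc J_g\otimes\mc K$, where $\mc K$ collects the index register, the other copies of $\mc J$, and $\mc F$. By the definition of $N$, the three factors of the term lie in
\[
L_{\rA\rR}\otimes B(\mc K),\qquad L_{\rR\rB}\otimes B(\mc K),\qquad L_{\rB\rA}\otimes B(\mc K).
\]
Each has $3$-norm at most $1$. By Proposition~\ref{prop:roles}, the term is at most $4\omega^{1/12}=2^{-34}$. There are fewer than $J^3=2^{33}$ terms, which contradicts \eqref{eq:distinct}. So $M(\Phi_{T,k})=2$.
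\end{proof}

\begin{corollary}\label{cor:quantum}
Let $f:\N\to\N$ be computable, with $f\geq2$ and $f(n)=o(n)$. For quantum channels $\Phi$ given by Kraus operators over $\Qi$, the following problems are $\RE$-complete:
\begin{enumerate}
\item distinguishing $M(\Phi)\geq t$ from $M(\Phi)\leq t'$, for any fixed integers $t>t'\geq2$;
\item distinguishing $\CE(\Phi)\geq f(n(\Phi))$ from $\CE(\Phi)=1$;
\item distinguishing $\QE(\Phi)\geq f(n(\Phi))$ from $\QE(\Phi)=0$.
\end{enumerate}
Moreover, no algorithm computes from every $\Phi$ a rational $\lambda$ with $\lambda\leq\CE(\Phi)\leq f(n(\Phi))\,\lambda$. Such an algorithm does exist for the factor $2n(\Phi)$.
\end{corollary}

\begin{proof}
For the first problem, use $\Phi_{T,k}$ with $k=\lceil\log t\rceil$. For the second, compute $\Phi_{T,k}$ for $k=1,2,\dots$ until $k\geq f(n(\Phi_{T,k}))$. The search ends, because $k\leq n(\Phi_{T,k})\leq D_Tk$ and $f(n)\leq n/D_T$ for all large $n$. For the third, apply the second reduction to $2f$ and use \eqref{eq:QC}.

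An estimate $\lambda$ as described would solve the second problem for the function $f+1$, since $\lambda>1$ on yes instances and $\lambda\leq1$ on no instances. For the factor $2n(\Phi)$, output $\lambda=0$ if $N_\Phi=0$ and $\lambda=1$ otherwise, and apply Lemma~\ref{lem:trivial}.
\end{proof}

\section{Distinguishing a constant from many bits is $\RE$-complete for classical channels}\label{sec:classical}

A classical channel is given by rational transition probabilities. For inputs $v,v'$, write $v\simeq v'$ if they can produce a common output. Every reflexive symmetric relation on a finite set arises in this way: on input $v$, output the set $\{v,v'\}$ for a uniformly random $v'\simeq v$.

For such a channel, $S_\Phi=\spn\{\kb v{v'}:v\simeq v'\}$. Given a code as in Lemma~\ref{lem:code}, put $\beta^m_v=u_m^\dagger(\kb vv\otimes I)u_m$. These are positive operators that satisfy the conditions of \cite{CLMW10}:
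\begin{equation}\label{eq:classical-code}
\sum_v\beta^m_v=\rho\quad\text{for all }m,\qquad\beta^m_v\beta^{m'}_{v'}=0\quad\text{for }m\neq m'\text{ and }v\simeq v'.
\end{equation}
Conversely, PVMs $(\beta^m_v)_v$ that satisfy \eqref{eq:classical-code} with $\rho=I$ form a code of the kind counted by $\CP$.

\begin{remark}\label{rem:three}
For a three-message code, $0<\Tr\rho^3=\sum_{v,v',v''}\Tr(\beta^1_v\beta^2_{v'}\beta^3_{v''})$. By \eqref{eq:classical-code} and cyclicity of the trace, a nonzero term gives three inputs of which no two are related by $\simeq$. So a classical channel carries three messages with entanglement only if it does so without, and this is decidable.
\end{remark}

Let $q$ be the constant of Theorem~\ref{thm:nz}, and put $M_0=150q^2$ and $c=\lceil\log M_0\rceil$.

\begin{theorem}\label{thm:classical}
From a Turing machine $T$ and an integer $k\geq1$ one can compute a classical channel $\Psi_{T,k}$ such that:
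\begin{enumerate}
\item $k\leq n(\Psi_{T,k})\leq D_T'k$, where $D_T'$ depends only on $T$;
\item if $T$ halts, then $\CP(\Psi_{T,k})\geq k$;
\item if $T$ does not halt, then $M(\Psi_{T,k})<M_0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:classical}
Let $f:\N\to\N$ be computable, with $f>c$ and $f(n)=o(n)$. For classical channels $\Phi$, it is $\RE$-complete to distinguish $\CP(\Phi)\geq f(n(\Phi))$ from $\CE(\Phi)\leq c$. Moreover, no algorithm estimates $\CP(\Phi)$ or $\CE(\Phi)$ within the factor $f(n(\Phi))$ for every classical channel.
\end{corollary}

\begin{proof}
Choose $k$ by the search used for Corollary~\ref{cor:quantum}. Since $\CP\leq\CE$, an estimate of either capacity within the factor $f$ would solve the promise problem for the function $cf+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
\emph{The channel.} Let $\mc G$ be the game of Theorem~\ref{thm:nz} for $T$, and put $J=|X\cup Y|=2q$. Lemma~\ref{lem:hash} with $e=M_0$ gives $\ell=M_0^2k$ maps $h_s:[2^k]\to X\cup Y$ with
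\begin{equation}\label{eq:collide}
\Pr_s[h_s(i)=h_s(j)]\leq\frac1J+\frac1{M_0}\qquad(i\neq j).
\end{equation}
The inputs of the channel are the pairs $(i,\mathbf a)\in[2^k]\times\Sigma^\ell$. Declare $(i,\mathbf a)\simeq(j,\mathbf b)$ if $i=j$, or if for some $s$ one of
\[
(h_s(i),h_s(j),a_s,b_s),\qquad(h_s(j),h_s(i),b_s,a_s)
\]
is a losing tuple of $\mc G$. Let $\Psi_{T,k}$ be a channel with this relation. Its input size is $\lceil k+\ell\log|\Sigma|\rceil$, which gives the first claim.

\emph{If $T$ halts.} Let $(P^w_a)$ be a perfect tracial strategy. For message $i$, assign the projection $\bigotimes_sP^{h_s(i)}_{a_s}$ to the input $(i,\mathbf a)$, and assign $0$ to inputs with any other index. This is a PVM. If $i\neq j$ and $(i,\mathbf a)\simeq(j,\mathbf b)$, the two projections are orthogonal in some tensor factor. So \eqref{eq:classical-code} holds with $\rho=I$, and $\CP(\Psi_{T,k})\geq k$.

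\emph{If $T$ does not halt.} Suppose that \eqref{eq:classical-code} has a solution with $M_0$ messages, scaled so that $\Tr\rho^2=1$. Put $\beta_v=\E_m\beta^m_v$. The numbers $\Tr(\beta_v\beta_{v'})$ are nonnegative and sum to $1$. For $v\simeq v'$ only equal messages contribute, so
\begin{equation}\label{eq:confusable}
\sum_{v\simeq v'}\Tr(\beta_v\beta_{v'})\leq\frac1{M_0^2}\sum_m\sum_{v,v'}\Tr(\beta^m_v\beta^m_{v'})=\frac1{M_0}.
\end{equation}
For $s\in[\ell]$, $w\in X\cup Y$ and $a\in\Sigma$, define
\[
\gamma^s_{w,a}=J\sum_{(i,\mathbf a):\ h_s(i)=w,\ a_s=a}\beta_{(i,\mathbf a)},\qquad\gamma^s_w=\sum_a\gamma^s_{w,a}.
\]
Then $\sum_w\gamma^s_w=J\rho$. Below, $i$ and $i'$ denote the indices of the inputs $v$ and $v'$. Using \eqref{eq:confusable} for the pairs with $i=i'$ and \eqref{eq:collide} for the others, we obtain
\[
\E_s\sum_w\norm{\gamma^s_w-\rho}_2^2=J^2\sum_{v,v'}\Pr_s[h_s(i)=h_s(i')]\,\Tr(\beta_v\beta_{v'})-J\leq\frac{2J^2}{M_0}.
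\]
Put $\delta=(2J^2/M_0)^{1/2}$. Fix an $s$ for which the sum over $w$ is at most $\delta^2$, and drop $s$ from the notation. For all $w\in X\cup Y$, $x\in X$ and $y\in Y$ we then have
\begin{equation}\label{eq:good}
\norm{\gamma_w-\rho}_2\leq\delta,\qquad\sum_{a,b\text{ losing}}\Tr(\gamma_{x,a}\gamma_{y,b})\leq\frac{J^2}{M_0}\leq\delta^2 .
\end{equation}
The second bound follows from \eqref{eq:confusable}, because every pair of inputs that contributes to it is related by $\simeq$.

Choose POVMs $(E^w_a)_a$ with $\gamma_{w,a}=\gamma_w^{1/2}E^w_a\gamma_w^{1/2}$. Consider the strategy for $\mc G$ with the state $\vect(\rho)$, in which Alice measures $E^x_a$ and Bob measures $(E^y_b)^T$. Fix $x,y$ and put $D=\gamma_x^{1/2}\gamma_y^{1/2}$. We claim that $D$ is close to $\rho$. Take orthonormal eigenbases $(\xi_i)$ of $\gamma_x$ and $(\xi_j')$ of $\gamma_y$, with eigenvalues $\lambda_i$ and $\mu_j$. The matrix entries of $D$, $\gamma_x$ and $\gamma_y$ between $\xi_i$ and $\xi_j'$ are $\langle\xi_i,\xi_j'\rangle$ times $\sqrt{\lambda_i\mu_j}$, $\lambda_i$ and $\mu_j$ respectively. Since $|\sqrt{\lambda\mu}-\frac12(\lambda+\mu)|\leq\frac12|\lambda-\mu|$ for $\lambda,\mu\geq0$,
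\[
\norm{D-\tfrac12(\gamma_x+\gamma_y)}_2\leq\tfrac12\norm{\gamma_x-\gamma_y}_2\leq\delta,\qquad\text{and so}\qquad\norm{D-\rho}_2\leq2\delta .
\]
Let $\Omega=\sum_{a,b\text{ losing}}E^x_a\otimes(E^y_b)^T$, so that $0\leq\Omega\leq I$. By \eqref{eq:vec} and \eqref{eq:good},
\[
\norm{\Omega^{1/2}\vect(D)}^2=\sum_{a,b\text{ losing}}\Tr(\gamma_{x,a}\gamma_{y,b})\leq\delta^2 .
\]
Hence $\norm{\Omega^{1/2}\vect(\rho)}\leq3\delta$. On every pair of questions, the strategy therefore loses with probability at most
\[
9\delta^2=\frac{72q^2}{M_0}<\frac12 .
\]
This contradicts $\omega^*(\mc G)\leq\frac12$, so $M(\Psi_{T,k})<M_0$.
\end{proof}

\end{document}
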